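\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\CW}{CW}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\plog}{plog}

\title{One-Bit Sensing of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can the elements of a symmetric convex body be recovered from $m$ optimally chosen nonadaptive one-bit measurements? First, for every body, every error norm and every $m$, the nonuniform consistency width is identified, up to logarithmic factors in the number of measurements, with a linear quantity: the error attainable from $m$ linear measurements with unit noise and unit mean absolute amplitude. Next, a similar description is proved for the uniform consistency width when the error is Euclidean and smaller than the inradius. Explicit rates are finally derived. In particular, Gelfand widths decaying as $m^{-\alpha}$, $\alpha\le 3/2$, force consistency widths to decay as $m^{-2\alpha/3}$ up to logarithms, and this exponent is sharp. For the convex hull of low-rank and bisparse matrices, the optimal nonuniform error decays successively as $m^{-1/3}$, $m^{-1/2}$ and $m^{-1}$.
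\end{abstract}

\section{Introduction}

Let $\K\subset\R^n$ be a symmetric convex body, for instance a set of compressible vectors or of approximately low-rank matrices. Its elements are observed through
\begin{equation}\label{meas}
y_i=\sgn f_i(x),\qquad f_i(x):=\langle a_i,x\rangle-\tau_i,\qquad i\in[m],
\end{equation}
where the hyperplanes may be chosen freely, but not adaptively. Which feature of $\K$ decides the smallest attainable error? For exact linear measurements, the answer is the Gelfand width. Foucart and Jacques \cite{FJ} defined a one-bit counterpart, the \emph{consistency width}, and estimated it up to a logarithm for low-rank and bisparse matrices. Their lower bound counts cells in a subspace, as in \cite{JLBB}, and their upper bound uses Gaussian hyperplanes.

For convex sets, these two arguments can be polynomially apart. The general upper bounds of \cite{PV,OR,DM,CY} concern unstructured random hyperplanes. In terms of the Gaussian width $w$ of a subset of the unit ball, the best of them give errors of order $(w^2/m)^{1/3}$ up to logarithms, and \cite{CMY} shows that this is essentially sharp for Gaussian sensing of the $\ell_1$-ball. Other designs have been used for exactly sparse vectors, e.g.\ in \cite{Li}. We know of no result describing the best arrangement for a general convex set.

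Section~\ref{SecCW} gives such a description for nonuniform recovery: up to logarithms, one bit is worth one linear measurement at unit signal-to-noise ratio, provided that the signal strength is measured in $L_1$. Section~\ref{SecUnif} treats uniform recovery. There the lower estimate holds in full generality, while the matching upper estimate is proved for Euclidean errors below the inradius. Section~\ref{SecRates} derives three sharp rates: for bodies with many symmetries, for bodies with prescribed Gelfand widths, and for the convex hull of the set studied in \cite{FJ}.

\medskip
\noindent{\bf Notation:}
Errors are measured in an arbitrary norm $\|\cdot\|$ with unit ball $B$, and $\|\cdot\|_\K$ is the norm with unit ball $\K$. We write $[m]=\{1,\dots,m\}$ and $\sgn 0=1$. A sensing map is an affine map $\cA=(f_1,\dots,f_m)$ as in \eqref{meas}, from which constant coordinates are discarded. Two points are \emph{consistent} if they produce the same signs. The letter $\mu$ denotes a Borel probability measure on $\K$, and
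\[
h_\mu(a):=\int|\langle a,x\rangle|\,d\mu(x).
\]
The orthogonal projection onto a subspace $E$ is $P_E$, and $v_k^*$ is the $k$-th largest absolute entry of $v$. The letters $C,c$ stand for positive absolute constants and $\plog(t)$ for a quantity of the form $C\ln^C(2t)$; they may differ between occurrences. Numbers of measurements are rounded up.

\section{Consistency width}\label{SecCW}

The largest error of a consistent reconstruction of $x\in\K$ is
\[
\err(\cA,x):=\sup\{\|x-x'\|:\ x'\in\K,\ \sgn\cA(x')=\sgn\cA(x)\}.
\]
The consistency width is $\CW^m(\K):=\inf_\cA\sup_{x\in\K}\err(\cA,x)$. For Euclidean errors and $\K$ inside the unit ball, it agrees up to absolute constants with the width of \cite{FJ} for the image of $\K$ under the bi-Lipschitz map $x\mapsto(x,1)/\|(x,1)\|_2$. The \emph{nonuniform} consistency width $\CW_*^m(\K)$ is the infimum of all $\eps$ for which some random map $\cA$ with $m$ coordinates satisfies
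\[
\bP\big(\err(\cA,x)\le\eps\big)\ge 3/4\qquad\text{for each }x\in\K.
\]
Clearly $\CW_*^m\le\CW^m$.

On the linear side, for $A\in\R^{m\times n}$, put
\[
\rad(A):=\max\{\|v\|:\ v\in\K,\ \|Av\|_\infty\le1\}.
\]
Within a factor $2$, this is the smallest worst-case error in recovering $x\in\K$ from $Ax+e$ with $\|e\|_\infty\le1$. Limiting the mean absolute amplitude of the measurements to one gives two noisy Gelfand widths,
\begin{align*}
\GW^m(\K)&:=\inf\Big\{\rad(A):\ A\in\R^{m\times n},\ \max_{x\in\K}\|Ax\|_1\le m\Big\},\\
\GW_*^m(\K)&:=\sup_\mu\,\inf\Big\{\rad(A):\ A\in\R^{m\times n},\ \int\|Ax\|_1\,d\mu(x)\le m\Big\}.
\end{align*}
Neither involves signs or thresholds. Our main result reads as follows.

\begin{theorem}\label{ThmMain}
For every symmetric convex body $\K\subset\R^n$, every error norm and every $m\ge1$,
\begin{equation}\label{main}
\GW_*^{\,Cm\ln(2m)\ln(2n)}(\K)\le2\CW_*^m(\K)
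\qquad\text{and}\qquad
\CW_*^{\,Cm\ln^4(2m)}(\K)\le2\GW_*^m(\K).
\end{equation}
\end{theorem}

\subsection{Lower estimate}

Given $\cA$ and a point $x_0\in\K/2$ lying on none of its hyperplanes, let $A_{x_0}$ be the matrix with rows $a_i/f_i(x_0)$. If $v\in\K$ and $\|A_{x_0}v\|_\infty\le1$, then $x_0+v/2$ belongs to $\K$ and is consistent with $x_0$. Therefore
\begin{equation}\label{centre}
\rad(A_{x_0})\le2\err(\cA,x_0).
\end{equation}
The task is to find $x_0$ far enough from the hyperplanes for $A_{x_0}$ to have small amplitude. We use $1$-stable sums, an idea from the factorization theory of Nikishin and Maurey \cite{Mau}.

We record an elementary bound first. Let $Y_1,\dots,Y_N\ge0$ satisfy $\bP(Y_j>u)\le1/u$ for all $u>0$, and let $(p_j)$ be a probability vector. Without any independence,
\begin{equation}\label{weak}
\bP\Big(\sum_jp_jY_j\le C\ln(2N)\Big)\ge7/8.
\end{equation}
Indeed, all $Y_j$ are at most $16N$ with probability at least $15/16$, and Markov's inequality applies to the truncated sum because $\E\min(Y_j,16N)\le1+\ln(16N)$.

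\begin{lemma}\label{LemCauchy}
For every $\mu$, there is a random vector $x_0$ such that $\bP(x_0\in\K/2)\ge7/8$ and, with $\Lambda=C\ln(2n)$,
\begin{equation}\label{anti}
\bP\big(|\langle a,x_0\rangle-\tau|\le t\,h_\mu(a)\big)\le\Lambda t
\qquad\text{for all }a\ne0,\ \tau\in\R,\ t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The statement is linearly invariant, so John's theorem lets us assume $B_2^n\subseteq\K\subseteq\sqrt nB_2^n$. Draw $N_0=4n^3$ independent points $x_j$ from $\mu$. Symmetrization and contraction give
\[
\E\sup_{\|a\|_2\le1}\Big(h_\mu(a)-\frac1{N_0}\sum_j|\langle a,x_j\rangle|\Big)\le2\sqrt{\frac n{N_0}}=\frac1n .
\]
Fix a sample for which the supremum is at most $1/n$. Give each of its points the weight $1/(2N_0)$, and add the $n$ coordinate vectors with weight $1/(2n)$ each. This yields $N\le5n^3$ points $x_j\in\K$ and a probability vector $(p_j)$ for which
\[
h(a):=\sum_jp_j|\langle a,x_j\rangle|\ge\tfrac12h_\mu(a),\qquad h(a)>0\ \text{ if }a\ne0.
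\]
Let $\xi_j$ be independent standard Cauchy variables and set $x_0:=L^{-1}\sum_jp_j\xi_jx_j$, with $L=C\ln(2n)$. By \eqref{weak}, $\|x_0\|_\K\le1/2$ with probability at least $7/8$. Moreover, $\langle a,x_0\rangle$ is a Cauchy variable of scale $h(a)/L$. Its density is at most $L/(\pi h(a))$, which gives \eqref{anti}.
\end{proof}

\begin{proof}[Proof of the first inequality in \eqref{main}]
Fix $\mu$ and $\eps>\CW^m_*(\K)$. Take a random map $\cA$ achieving $\eps$ and, independently, the vector $x_0$ of Lemma~\ref{LemCauchy}. Then
\begin{equation}\label{good}
\bP\big(x_0\in\K/2\ \text{ and }\ \err(\cA,x_0)\le\eps\big)\ge\tfrac78\cdot\tfrac34>\tfrac12 .
\end{equation}
Conditionally on $\cA$, \eqref{anti} allows us to apply \eqref{weak} to $Y_i=h_\mu(a_i)/(\Lambda|f_i(x_0)|)$. Thus, with probability at least $7/8$,
\[
\int\|A_{x_0}x\|_1\,d\mu(x)=\sum_i\frac{h_\mu(a_i)}{|f_i(x_0)|}\le Cm\ln(2m)\ln(2n).
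\]
Choose an outcome in both events, apply \eqref{centre}, and pad $A_{x_0}$ with zero rows.
\end{proof}

\subsection{Upper estimate}\label{SecTree}

We must read the vector $Ax$ to unit precision with about $m$ bits. Slicing each coordinate over its whole range could take $m^2$ hyperplanes, since any coordinate may be of size $m$. Instead, large coordinates will be obtained as differences of sums over a tree. Sums over dyadic or hashed blocks are standard in sketching \cite{CM}, and layers of counters with different ranges appear in \cite{CB}.

A \emph{ruler} of range $R$ and step $\eta$ for a linear form $\phi$ consists of the at most $2R/\eta+3$ measurements $\sgn(\phi(z)-l\eta)$, $l\in\mathbb Z$, $|l|\le R/\eta+1$. If $|\phi(z)|\le R$, then every $z'$ consistent with $z$ satisfies $|\phi(z-z')|\le\eta$.

A \emph{tree} on $\R^M$ with parameters $J,\lambda\ge1$ and $\eta>0$ is defined by a labeling $\pi:[M]\to\{0,1\}^J$. For each binary word $\omega$ of length $j\in\{0,\dots,J\}$, let $\phi_\omega(z)$ be the sum of the $z_i$ whose label starts with $\omega$. The tree measures $\phi_\omega$ with a ruler of range $\lambda2^{-j}$ and step $\eta$. Its number of measurements is at most
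\begin{equation}\label{count}
2\lambda(J+1)/\eta+6\cdot2^J .
\end{equation}
Let $I_j(i)$ be the set of indices other than $i$ whose label shares its first $j$ bits with $\pi(i)$. We call $i$ \emph{light} for $y\in\R^M$ if
\begin{equation}\label{light}
\|y_{I_j(i)}\|_1\le\lambda2^{-j-1}\|y\|_1\qquad\text{for }j=0,\dots,J.
\end{equation}
This condition does not restrict $y_i$ itself.

\begin{lemma}\label{LemTree}
Let $\|z\|_1\le1$, let $z'\in\R^M$ be consistent with $z$ on a tree, and put $v=z-z'$. If $i$ is light for $z$, then
\[
|v_i|\le(J+1)\eta+\|v_{I_J(i)}\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\omega_j$ consist of the first $j$ bits of $\pi(i)$, with the last one flipped. The form $\phi_{\omega_j}$ sums over $I_{j-1}(i)\setminus I_j(i)$, so that
\[
v_i=\phi_\emptyset(v)-\sum_{j=1}^J\phi_{\omega_j}(v)-\sum_{l\in I_J(i)}v_l .
\]
We have $|\phi_\emptyset(z)|\le1\le\lambda$, and $|\phi_{\omega_j}(z)|\le\lambda2^{-j}$ by \eqref{light}. Each of these $J+1$ forms is therefore at most $\eta$ in absolute value at $v$.
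\end{proof}

\begin{proof}[Proof of the second inequality in \eqref{main}]
Let $\eps>\GW_*^m(\K)$. In the space of continuous functions on $\K$, consider the convex hull of the functions $x\mapsto\|Ax\|_1$ with $A\in\R^{m\times n}$ and $\rad(A)\le\eps$. It contains a function that is everywhere smaller than $2m$. Otherwise, the Hahn--Banach theorem would give a measure $\mu$ for which all these functions have integral at least $2m$, contradicting the choice of $\eps$. Hence there is a random matrix $A$ with $\rad(A)\le\eps$ and $\E\|Ax\|_1\le2m$ for every $x\in\K$.

Choose $J$ with $4m\le2^J<8m$, and put $\lambda=8(J+1)$ and $\eta=1/(16m(J+1))$. We measure $z=Ax/(16m)$ with $\lceil\log_2(8m)\rceil$ trees whose labelings are uniform and independent. By \eqref{count}, this takes at most $Cm\ln^4(2m)$ measurements of $x$.

Fix $x\in\K$. With probability at least $7/8$, we have $\|z\|_1\le1$; condition on such an $A$. For a given index $i$ and a given tree, $\E\|z_{I_j(i)}\|_1\le2^{-j}\|z\|_1$. So $i$ fails to be light with probability at most $2(J+1)/\lambda=1/4$. Also, $I_J(i)$ is nonempty with probability at most $m2^{-J}\le1/4$. With probability at least $7/8$, every $i\in[m]$ thus has a tree in which it is light and $I_J(i)$ is empty. Lemma~\ref{LemTree} then gives $\|A(x-x')\|_\infty\le1$ for every consistent $x'\in\K$. Since $(x-x')/2\in\K$, we conclude that $\|x-x'\|\le2\eps$.
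\end{proof}

\section{Uniform sensing}\label{SecUnif}

One map must now serve all of $\K$, and the average amplitude is replaced by the largest one. Let $r(\K)$ denote the Euclidean inradius of $\K$. No factor in the next result depends on $n$.

\begin{theorem}\label{ThmUnif}
For every symmetric convex body $\K$, every error norm and every $m\ge1$,
\begin{equation}\label{uniflow}
\GW^{\,Cm\ln^2(2m)}(\K)\le2\CW^m(\K).
\end{equation}
If the error is Euclidean and $\GW^m(\K)<r(\K)$, then conversely
\begin{equation}\label{unifup}
\CW^{\,m\plog(m)}(\K)\le\GW^m(\K).
\end{equation}
\end{theorem}

\subsection{Lower estimate}

In view of \eqref{centre}, inequality \eqref{uniflow} follows from the statement below. It is a relative of Ball's plank theorem \cite{Ball}, which controls the largest entry of $A_{x_0}v$ rather than the sum of all entries. The idea of maximizing the product of the forms comes from polynomial proofs of plank theorems \cite{OM}.

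\begin{proposition}
For every map $\cA$ with $m$ coordinates, there is $x_0\in\K/2$, lying on none of the hyperplanes, such that $\|A_{x_0}v\|_1\le Cm\ln^2(2m)$ for all $v\in\K$.
\end{proposition}

\begin{proof}
Put $p=\prod_if_i$ and $p_0=\max_{\K/12}|p|>0$. Let $x_0$ maximize
\[
F(x):=|p(x)|\,(1+12\|x\|_\K)^{-2m}
\]
over $\R^n$, so that $F(x_0)\ge4^{-m}p_0$. If $u:=12\|x_0\|_\K\ge1$, Chebyshev's growth bound for polynomials gives $|p(x_0)|\le(2u)^mp_0$. It follows that $(1+u)^2\le8u$, hence $u<6$. In any case, $x_0\in\K/2$.

Fix $v\in\K$ and write $b=A_{x_0}v$. The inequality $F(x_0+tv)\le F(x_0)$ implies
\[
\prod_i|1+tb_i|\le(1+12|t|)^{2m},\qquad t\in\R.
\]
Take logarithms and substitute $t=\theta\xi$, with $0<\theta\le1$ and $\xi$ standard Cauchy. By the Poisson formula, $\E\ln|1+\beta\xi|=\frac12\ln(1+\beta^2)$ for real $\beta$. Therefore
\[
\sum_i\ln(1+\theta^2b_i^2)\le4m\,\E\ln(1+12\theta|\xi|)\le Cm\theta\ln(2/\theta).
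\]
With $\theta=2^{-j}$, we see that at most $Cm(j+1)2^{-j}$ entries satisfy $|b_i|\ge2^j$. In particular, there are none when $j>C\ln(2m)$. Summing over $j$ gives $\|b\|_1\le Cm\ln^2(2m)$.
\end{proof}

\subsection{Upper estimate}

The trees can be made to work for all signals at once if precision is required in $\ell_2$ instead of $\ell_\infty$. The collision count below is of the kind used for expander sketches \cite{BGIKS}.

\begin{proposition}\label{PropL1}
For $M\ge1$ and $\eps>0$, there are at most $\plog(M)(M+\sqrt M/\eps)$ one-bit measurements on $\R^M$ such that $\|z-z'\|_2\le\eps$ whenever $\|z\|_1\le1$ and $z'$ is consistent with $z$.
\end{proposition}

\begin{proof}
Put $\ell=\lfloor\log_2M\rfloor+1$ and $\lambda=2^{12}\ell$. For each of the $\ell$ powers of two $k\le M$, we use $d$ trees with parameters
\[
2\lambda\sqrt{\ell kM}\le2^J<4\lambda\sqrt{\ell kM},\qquad d=\ell\,2^J/k,\qquad\eta=\eps/(2\lambda\sqrt{\ell k}).
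\]
Note that $J+1\le16\ell$ and $k\le2^J/\lambda$. By \eqref{count}, the total number of measurements is as announced. We claim that the labelings can be chosen with the following property:
\begin{itemize}
\item[$(\ast)$] for every $S\subseteq[M]$ of size $k$ and every $y\in\R^M$, more than half of the pairs $(i,t)\in S\times[d]$ are such that $i$ is light for $y$ in the $t$-th tree.
\end{itemize}
Assume $(\ast)$ and let $S$ index the $k$ largest absolute entries of $v=z-z'$. Some pair is light for both $z$ and $v$, so Lemma~\ref{LemTree} gives
\[
v_k^*\le(J+1)\eta+\lambda2^{-J-1}\|v\|_1\le\frac{\eps/2+\|v\|_2/4}{\sqrt{\ell k}} .
\]
Since $\|v\|_2^2\le\sum_kk(v_k^*)^2$, the sum being over powers of two, we obtain $\|v\|_2\le\eps$.

To prove $(\ast)$, draw the labelings uniformly and independently. Condition \eqref{light} can fail only at levels $j$ with $2^{j+1}>\lambda$. Fix such a level and put $q=\lceil2^{j+1}/\lambda\rceil\le2^{j+2}/\lambda$. Fix also $S$ and a nonempty set $T$ of size at most $q$. Say that $(i,t)\in S\times[d]$ is \emph{hit} if $T$ meets $I_j(i)$ in the $t$-th tree.

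In each tree, reveal the labels on $T\setminus S$, then on $S\cap T$, then on $S\setminus T$. Call $(i,t)$ a \emph{collision} if the label of $i\in S$ shares its first $j$ bits with that of an earlier element of $T$. This has conditional probability at most $q2^{-j}\le4/\lambda$. If a pair is hit but is not a collision, then $i$ is the first element of $T$ with its prefix, and the second such element produces a collision. So there are at most twice as many hit pairs as collisions. By Chernoff's bound, more than $48kd/\lambda$ pairs are hit with probability at most $2^{-24kd/\lambda}=2^{-24\ell2^J/\lambda}$. The number of triples $(j,S,T)$ is at most $16\ell\cdot2^{5\ell2^J/\lambda}$. We can thus fix labelings for which no triple has more than $48kd/\lambda$ hit pairs.

Now take $y\ne0$ and form $T$ by $q$ independent draws from the distribution $|y_l|/\|y\|_1$. A pair violating \eqref{light} at level $j$ is hit with probability at least $1-1/e>1/2$. Hence at most $96kd/\lambda$ pairs violate it. Over all levels, the proportion of pairs that are not light is at most $96\cdot16\ell/\lambda=3/8$.
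\end{proof}

\begin{proof}[Proof of \eqref{unifup}]
Take $A\in\R^{m\times n}$ with $\|Ax\|_1\le m$ on $\K$ and $\eps:=\rad(A)<r(\K)$. The set $\{v:\|Av\|_\infty\le1\}$ contains no vector with norm in $(\eps,r(\K)]$, so $\|v\|_2\le\eps\|Av\|_\infty$ for all $v\in\R^n$.

We pass to a quadratic bound as in \cite{NRT}. If $g$ is a centered Gaussian vector whose covariance $\Sigma$ has trace one, then
\[
1\le\eps^2\,\E\|Ag\|_\infty^2\le C\ln(2m)\,\eps^2\max_i(A\Sigma A^\top)_{ii}.
\]
The minimax theorem gives a probability vector $(p_i)$ such that
\begin{equation}\label{quad}
\|v\|_2^2\le C\ln(2m)\,\eps^2\sum_ip_i(Av)_i^2,\qquad v\in\R^n.
\end{equation}
Order the rows so that $p_i\le1/i$, and split them into blocks $D_j=[m]\cap[2^j,2^{j+1})$. Apply Proposition~\ref{PropL1} to each vector $(Ax)_{D_j}/m$, with accuracy $c\,2^{j/2}/(m\ln(2m))$. This takes $m\plog(m)$ measurements in total. If $v$ is the difference of two consistent points of $\K$, each block contributes at most $c^2/\ln^2(2m)$ to the sum in \eqref{quad}. For small $c$, we get $\|v\|_2\le\eps$.
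\end{proof}

\section{Explicit decay rates}\label{SecRates}

All lower bounds in this section come from one consequence of Lemma~\ref{LemCauchy}. The cell counting of \cite{FJ,JLBB} looks for large balls in $\K$. Here we also look for them in the centroid body of $\mu$, whose support function is $h_\mu$.

\begin{proposition}\label{PropVol}
Let $E$ be a $k$-dimensional subspace with $r_0B\cap E\subseteq\K$, and suppose that $h_\mu(a)\ge\rho\|P_Ea\|_2$ for all $a\in\R^n$. Then
\[
\CW_*^m(\K)\ge\min\Big\{\frac{r_0}2,\ \frac{c\,k\rho}{m\ln(2n)\,\vol_k(B\cap E)^{1/k}}\Big\}.
\]
For Euclidean errors, the second term is at least $ck^{3/2}\rho/(m\ln(2n))$.
\end{proposition}

\begin{proof}
Suppose that $\CW_*^m(\K)<\eps<r_0/2$, and take $\cA$ and $x_0$ as in \eqref{good}. On that event, the convex set
\[
Q:=\{v\in E:\ |\langle a_i,v\rangle|<|f_i(x_0)|\text{ for all }i\}
\]
lies in $\eps B$. Otherwise it would contain some $v$ with $\eps<\|v\|\le r_0/2$, and $x_0+v\in\K$ would be consistent with $x_0$.

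By \eqref{anti}, the distances $\delta_i=|f_i(x_0)|/\|P_Ea_i\|_2\in(0,\infty]$ satisfy $\bP(\delta_i\le t)\le\Lambda t/\rho$. Let $\psi(u)=-\ln\bP(|\gamma|<u)$, with $\gamma$ standard normal. This function is decreasing and integrable on $(0,\infty)$, so integration by parts gives $\E\psi(\delta_i/\sigma)\le C\Lambda\sigma/\rho$. For $\sigma=ck\rho/(\Lambda m)$, we thus have $\sum_i\psi(\delta_i/\sigma)\le k$ with probability at least $7/8$. Fix an outcome in both events. For a standard Gaussian vector $g$ in $E$, \v{S}id\'ak's inequality \cite{Sid} bounds the probability of an intersection of symmetric slabs from below by the product of their probabilities. Hence
\[
e^{-k}\le\bP(\sigma g\in Q)\le\sigma^{-k}\vol_k(Q)\le(\eps/\sigma)^k\vol_k(B\cap E).
\]
This proves the first claim, and the second follows from $\vol_k(B_2^k)^{1/k}\le C/\sqrt k$.
\end{proof}

\subsection{Bodies with many symmetries}

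Define
\[
\rho(\K):=\max_\mu\min_{\|a\|_2=1}h_\mu(a).
\]
By Pietsch's domination theorem \cite{Pie}, $1/\rho(\K)$ is the $1$-summing norm of the identity from the dual of $(\R^n,\|\cdot\|_\K)$ to $\ell_2^n$. This number fixes the constant in the $1/m$ decay.

\begin{theorem}\label{ThmSym}
Let $\K\subset\R^n$ be invariant under a group of orthogonal maps acting irreducibly, and let the error be Euclidean. For $m\ge\plog(n)\,n^{3/2}\rho(\K)/r(\K)$,
\[
\frac c{\ln(2n)}\,\frac{n^{3/2}\rho(\K)}m\le\CW_*^m(\K)\le\CW^m(\K)\le\plog(n)\,\frac{n^{3/2}\rho(\K)}m .
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho(\K)$. The lower bound is Proposition~\ref{PropVol} with $E=\R^n$. For the upper bound, the minimax theorem gives a probability measure $\nu$ on the unit sphere with $\int|\langle a,x\rangle|\,d\nu(a)\le\rho$ on $\K$. After averaging $\nu$ over the closure of the group, irreducibility yields $n\int aa^\top d\nu=I$. In particular, $\|x\|_2\le n\rho$ on $\K$.

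We discretize $\nu$ by the method of \cite{Tal}. Draw $M=\lceil Cn\ln(2n)\rceil$ independent rows $a_i$ from $\nu$ to form a matrix $A$. Put $\Sigma=\frac nMA^\top A$ and $Z=\max_{x\in\K}\|Ax\|_1/M$. By the matrix Chernoff bound, $\Sigma\succeq I/2$ except with probability $1/(8n)$. With independent signs $\epsilon_i$ and $y=\frac1M\sum_i\epsilon_ia_i$, symmetrization and contraction give $\E Z\le\rho+2\E\max_{x\in\K}\langle y,x\rangle$. When $\Sigma\succeq I/2$,
\[
\langle y,x\rangle=\frac nM\sum_j\langle a_j,x\rangle\langle y,\Sigma^{-1}a_j\rangle\le nZ\max_j|\langle y,\Sigma^{-1}a_j\rangle| ,
\]
and each term in the maximum is a Rademacher sum of variance at most $2/(Mn)$. In the remaining case, we use $\langle y,x\rangle\le n\rho$. Altogether,
\[
\E Z\le\rho+4\sqrt{n\ln(2M)/M}\;\E Z+\rho/4,
\]
so $\E Z\le5\rho/2$. Fix $A$ with $Z\le5\rho$ and $\Sigma\succeq I/2$.

The uniform measure on the sphere of radius $r(\K)$ shows that $\rho\ge c\,r(\K)/\sqrt n$, so $m\ge n\plog(n)$. Applying Proposition~\ref{PropL1} to $Ax/(5\rho M)$, we find that differences $v$ of consistent points satisfy
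\[
\|v\|_2\le\sqrt{2n/M}\,\|Av\|_2\le\plog(n)\,\sqrt n\,M\rho/m.\qedhere
\]
\end{proof}

For example, $\rho(B_1^n)=1/n$ and $\rho(B_2^n)\asymp n^{-1/2}$. For the nuclear-norm ball of $p\times p$ matrices, random rank-one sign matrices give $\rho\asymp1/p$. For large $m$ and up to logarithms, this ball is thus as expensive as the Frobenius ball containing it, whereas $B_1^n$ is $\sqrt n$ times cheaper than $B_2^n$.

\subsection{Comparison with exact linear measurements}

The Gelfand width $d^j(\K)$ is the minimum of $\max_{v\in\K\cap N}\|v\|$ over subspaces $N$ of codimension at most $j$.

\begin{theorem}\label{ThmGel}
For every symmetric convex body, every error norm, every $k\ge1$ and every $m\ge k\plog(k)$,
\begin{equation}\label{gel}
\CW^m(\K)\le2d^k(\K)+\frac{\plog(k)}m\max_{0\le j<k}(j+1)^{3/2}d^j(\K).
\end{equation}
On the other hand, for each $n$ there is a body $\K\subset\R^n$ for which, in the error norm $\|\cdot\|_\K$,
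\begin{equation}\label{kashin}
\CW_*^m(\K)\ge\min\Big\{\frac12,\ \frac{c\,n^{3/2}}{m\ln(2n)}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $R_0$ embed $(\R^n,\|\cdot\|)$ isometrically in $\ell_\infty$. Let $0=j_0<j_1<\dots<j_p=k$, where the intermediate terms are the powers of two smaller than $k$, and let $N_i$ be an optimal subspace for $d^{j_i}=d^{j_i}(\K)$. Extend $R_0|_{N_i}$ coordinatewise, by the Hahn--Banach theorem, to a linear map $R_i$ bounded by $d^{j_i}$ on $\K$; this is a standard device for Gelfand numbers \cite{Pie}. Then $R_0=R_p+\sum_{i<p}T_i$, where $T_i=R_i-R_{i+1}$ has rank $M_i\le j_i+j_{i+1}\le3(j_i+1)$ and is bounded by $2d^{j_i}$ on $\K$.

By John's theorem, the range of $T_i$ has coordinates whose Euclidean norm lies between the given norm and $\sqrt{M_i}$ times it. In these coordinates, $T_i\K\subseteq2M_id^{j_i}B_1^{M_i}$. Proposition~\ref{PropL1}, with at most $m/p$ measurements, determines $T_ix$ within $\plog(k)M_i^{3/2}d^{j_i}/m$. Summing over $i$ proves \eqref{gel}.

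Kashin's theorem \cite{Kas} provides two orthonormal bases such that the uniform measure on their $2n$ vectors has $h_\mu(a)\ge c\|a\|_2/\sqrt n$. Let $\K$ be the absolute convex hull of these vectors. Each of its points lies in the absolute convex hull of $n$ of them, so $\vol_n(\K)\le\binom{2n}n2^n/n!\le(C/n)^n$. Proposition~\ref{PropVol} with $E=\R^n$ and $B=\K$ gives \eqref{kashin}.
\end{proof}

Suppose that $d^j(\K)\le(j+1)^{-\alpha}$ for all $j$, with $0<\alpha\le3/2$. Choosing $k=\lceil m^{2/3}\rceil$ in \eqref{gel} yields
\[
\CW^m(\K)\le\plog(m)\,m^{-2\alpha/3}.
\]
No larger exponent holds for all bodies, as \eqref{kashin} shows once the error norm is multiplied by $n^{-\alpha}$. Likewise, for $\eps<1/2$, the unit ball of any $n$-dimensional normed space can be cut into pieces of diameter $\eps$ by $\plog(n)\,n^{3/2}/\eps$ hyperplanes, and some balls need that many up to logarithms.

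\subsection{Approximately low-rank and bisparse matrices}

For $r\le s\le n$, let $\K^{[r]}_{(s)}$ be the convex hull of the $n\times n$ matrices of unit Frobenius norm that have rank at most $r$ and are supported on $s$ rows and $s$ columns. Its Gaussian width is at most $C\sqrt{rs\ln(2n)}$, see \cite[proof of Theorem~3]{FJ}.

\begin{theorem}\label{ThmBi}
For the Frobenius error, up to factors $\plog(mn)$,
\[
\CW_*^m\big(\K^{[r]}_{(s)}\big)\ \asymp\ \eps_0:=\min\Big\{1,\ \Big(\frac{rs}m\Big)^{1/3},\ \Big(\frac{s\sqrt{rs}}m\Big)^{1/2},\ \frac{ns}m\Big\}.
\]
\end{theorem}

Up to logarithms, the Gaussian bound $(rs/m)^{1/3}$ is therefore optimal among all designs until $m$ reaches $s^{5/2}/r^{1/2}$, and not beyond. By Theorem~\ref{ThmMain}, the upper bound is a question about linear measurements, answered by the next lemma.

\begin{lemma}\label{LemSparse}
Let $\K\subset\R^N$ have Gaussian width at most $w$, let the error be Euclidean, and let $0<\eps\le w$. There are two random matrices $A$, each having at most $\plog(N)w^2/\eps^2$ rows and satisfying $\rad(A)\le\eps$ with probability at least $1/2$, such that, respectively,
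\[
\E\|Ax\|_1\le\frac{Cw^2}{\eps^3}\|x\|_2
\qquad\text{and}\qquad
\E\|Ax\|_1\le\plog(N)\frac w{\eps^2}\|x\|_1
\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
It is enough to ensure that $\|Av\|_\infty>1$ on $V=\{v\in\K:\|v\|_2=\eps\}$. We use the following consequence of Mendelson's small-ball inequality \cite[Proposition~5.1]{Tro}. Let $a_1,\dots,a_q$ be i.i.d.\ symmetric random vectors, and suppose that
\begin{equation}\label{SB}
\inf_{v\in V'}\bP\big(|\langle a_1,v\rangle|\ge\theta/2\big)\ge\tfrac14
\qquad\text{and}\qquad
\E\sup_{v\in V'}\Big\langle\sum_ja_j,v\Big\rangle\le cq\theta .
\end{equation}
Then $\max_j|\langle a_j,v\rangle|>c\theta$ for all $v\in V'$, with probability at least $1-e^{-cq}$. For the first matrix, take $q=\lceil Cw^2/\eps^2\rceil$ standard Gaussian rows, $V'=V$ and $\theta=\eps$, and divide the rows by $c\eps$.

For the second, put $\ell=\lfloor\log_2N\rfloor+1$. Every $v\in V$ has $v_k^*\ge\theta_k:=\eps/\sqrt{\ell k}$ for some power of two $k\le N$. Let $k_0$ be the least power of two with $k_0\ge w^2/\eps^2$, and let $C_0$ be a large integer constant. For each power of two $k\le\min\{k_0,N\}$, draw a block of $C_0\ell k_0$ rows. Its entries are independent, standard Gaussian with probability $p=(kk_0)^{-1/2}$, and zero otherwise. Divide this block by $c\theta_k$ and stack the blocks. Each block contributes at most $C\ell^{3/2}\sqrt{k_0}/\eps$ to the expected $\ell_1$-norm of a column, as required. It remains to check \eqref{SB} for the unscaled rows.

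Let $k<k_0$, fix a set $S$ of size $k$, and let $V'$ consist of the $v\in V$ with $|v_i|\ge\theta_k$ on $S$. The support of a row meets $S$ with probability between $pk/2$ and $pk$. Put $q_0=C_0\ell\sqrt{kk_0}$. Except with probability $e^{-cq_0}$, the number $q$ of such rows lies in $[q_0/4,2q_0]$. Condition on which rows these are, and keep only them. They are i.i.d.\ and symmetric, and they satisfy the first condition in \eqref{SB} with $\theta=\theta_k$. Given their supports, their sum has independent Gaussian entries. Outside $S$, the variances are binomial with parameters $(q,p)$, and their maximum has mean at most $C(qp+\ell)$. On $S$, their sum has mean at most $2q$. The contraction principle gives
\[
\E\sup_{v\in V'}\Big\langle\sum_ja_j,v\Big\rangle\le Cw\sqrt{qp+\ell}+\eps\sqrt{2q}\le C\eps\sqrt{C_0\ell k_0}.
\]
Since $q\theta_k\ge C_0\eps\sqrt{\ell k_0}/4$, the second condition holds for large $C_0$. As $q_0\ge C_0\ell k$, we can take a union bound over all $S$ and $k$.

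The block $k=k_0$, with all its rows, handles every $v$ such that $v_{k'}^*\ge\theta_{k'}$ for some power of two $k'\ge k_0$. A binomial variable with integer mean has that mean as a median. So, with probability at least $1/2$, a row meets at least $k'/k_0$ of the $k'$ largest entries of $v$, and then $\langle a_j,v\rangle$ has conditional variance at least $\theta_{k_0}^2$. This gives the first condition in \eqref{SB}. The second follows as above with $S=\emptyset$ and $q=C_0\ell k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmBi}]
Elements of $\K=\K^{[r]}_{(s)}$ have Frobenius norm at most $1$ and entrywise $\ell_1$-norm at most $s$. Given $\mu$ and $\eps\le1$, we may use either matrix of Lemma~\ref{LemSparse}, together with Markov's inequality, or $n/\eps$ times the identity of $\R^{n\times n}$. Thus $\GW_*^{m'}(\K)\le\eps$ as soon as
\[
m'\ge\plog(n)\min\big\{rs/\eps^3,\ s\sqrt{rs}/\eps^2,\ ns/\eps\big\}.
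\]
The identity is needed only when $\eps\le s/n$, in which case its $n^2$ rows fit within $ns/\eps$. Theorem~\ref{ThmMain} now gives the upper bound.

For the lower bound, let $r\le t\le n$, $t'=\max\{s,t\}$ and $s'=\min\{s,t\}$. Let $E$ be the space of matrices supported on $[t]\times[t']$, of dimension $k=tt'$. Cut an element of $E$ into $s'\times s$ blocks and group the singular values of each block $r$ at a time. This writes it as an orthogonal sum of at most $8tt'/(rs)$ low-rank and bisparse matrices. We may therefore take
\[
r_0=\sqrt{rs/(8tt')}=8^{-1/2}\min\big\{\sqrt{r/t},\ \sqrt{rs}/t\big\}.
\]
Let $\mu$ be the law of $uv^\top/\sqrt{s's}$, where $u$ and $v$ are independent random sign vectors supported on uniformly random sets $S\subseteq[t]$ and $T\subseteq[t']$ of sizes $s'$ and $s$. Two applications of Khintchine's inequality, followed by Jensen's inequality, give
\[
h_\mu(Y)\ge\frac{\E\|Y_{S\times T}\|_F}{2\sqrt{s's}}\ge\rho\|P_EY\|_F,\qquad\rho:=\frac{\sqrt{s's}}{2tt'} .
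\]
Here $k^{3/2}\rho=ts/2$. Choose $t=\max\{r,\lceil m\eps_0/s\rceil\}\le n$, so that $ts/m\ge\eps_0$. Either $t=r$ or $t\le2m\eps_0/s$, and in both cases the definition of $\eps_0$ yields $r_0\ge c\eps_0$. Proposition~\ref{PropVol} gives $\CW_*^m(\K)\ge c\eps_0/\ln(2n)$.
\end{proof}

Some limitations remain. The logarithmic factors have not been optimized. Decoding is a convex feasibility problem in all the schemes above, but for a general body the sensing map is obtained by an existence argument. Finally, the uniform width is not characterized for non-Euclidean errors or for errors above the inradius. In those cases \eqref{uniflow} still holds, whereas Proposition~\ref{PropL1}, applied to $Ax/m$ with accuracy $1/m$, gives only $\CW^{\,m^{3/2}\plog(m)}(\K)\le2\GW^m(\K)$.

\begin{thebibliography}{99}\small

\bibitem{Ball} K. Ball. The plank problem for symmetric bodies. \emph{Invent. Math.} 104, 1991.

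\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Proc. Allerton Conference}, 2008.

\bibitem{CMY} J. Chen, A. Mazumdar, M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

\bibitem{CY} J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.

\bibitem{CM} G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55, 2005.

\bibitem{DM} S. Dirksen, S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{J. Eur. Math. Soc.} 23, 2021.

\bibitem{FJ} S. Foucart, L. Jacques. One-bit sensing of low-rank and bisparse matrices. arXiv:1901.06527, 2019.

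\bibitem{JLBB} L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{Kas} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.

\bibitem{Li} P. Li. One scan 1-bit compressed sensing. arXiv:1503.02346, 2015.

\bibitem{CB} Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, A. Kabbani. Counter braids: a novel counter architecture for per-flow measurement. \emph{Proc. ACM SIGMETRICS}, 2008.

\bibitem{Mau} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.

\bibitem{NRT} A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.} 86, 1999.

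\bibitem{OM} O. Ortega-Moreno. An optimal plank theorem. \emph{Proc. Amer. Math. Soc.} 149, 2021.

\bibitem{OR} S. Oymak, B. Recht. Near-optimal bounds for binary embeddings of arbitrary sets. arXiv:1512.04433, 2015.

\bibitem{Pie} A. Pietsch. \emph{Operator Ideals}. North-Holland, 1980.

\bibitem{PV} Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.} 51, 2014.

\bibitem{Sid} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.

\bibitem{Tal} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 1990.

\bibitem{Tro} J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In \emph{Sampling Theory, a Renaissance}, Birkh\"auser, 2015.

\end{thebibliography}

\end{document}
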